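\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R_{\text{s}}}
\newcommand{\Rw}{R_{\text{w}}}
\newcommand{\Wu}{W_{\text{u}}}
\newcommand{\Wv}{W_{\text{v}}}
\newcommand{\Ms}{M_{\text{s}}}
\newcommand{\Mv}{M_{\text{v}}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Inner Bounds for Controllable Private Authentication with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Key agreement from a hidden identifier is studied when a cost-constrained action sequence controls the decoder's measurement and the noise at the encoder and decoder is correlated. For memoryless sources and channels with finite alphabets, G\"unl\"u, Schaefer, and Poor gave inner bounds for the key-leakage-storage-cost regions under strong secrecy, for both generated and chosen keys. Their analysis of the privacy leakage has nine cases. A short and self-contained proof of these inner bounds is given, in which one inequality replaces the nine cases. The encoder quantizes its measurement and bins the result, and one elementary binning lemma yields reliability, strong secrecy, and privacy. The codes are deterministic. One of the three terms in the original privacy constraint is shown to be unnecessary, and an example shows that its removal can strictly enlarge the inner bounds.
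\end{abstract}

\section{Introduction}\label{sec:intro}
A fingerprint or a physical unclonable function lets a device regenerate a secret key whenever the key is needed. Two measurements of such an identifier rarely agree, so public \emph{helper data} are stored during enrollment. This is an instance of the source model for key agreement \cite{AC,Maurer}. Since an identifier is hard to replace, the helper data should reveal little about the identifier as well as almost nothing about the key \cite{IW,Lai}. They should also be short \cite{CN}.

In \cite{GKSC}, the identifier is hidden from the encoder, the decoder pays for actions that select its measurement channel as in \cite{PW}, and an eavesdropper has side information. The rate regions are found there for separate encoder and decoder measurements under weak secrecy. G\"unl\"u, Schaefer, and Poor \cite{GSP} allow the noise on the two measurements to be correlated. Their main result, \cite[Theorem~1]{GSP}, gives inner bounds under strong secrecy for the \emph{generated-secret (GS)} and \emph{chosen-secret (CS)} models. Its proof uses the output statistics of random binning method \cite{OSRB}, with three additional public indices and a randomized encoder. The privacy leakage is reduced to two multi-letter entropies, which are then bounded in nine cases. The same model is treated in \cite{GS}; we compare our statement and proof only with those in \cite{GSP}.

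Later proofs for related models assume separate measurements and no actions. Information-spectrum methods give strong secrecy for degraded and less noisy channels in \cite{YYO}, and layered random codes give weak secrecy for compound channels in \cite{YC}.

We prove \cite[Theorem~1]{GSP} for both models, with deterministic codes and with one term removed from the privacy constraint. Two observations shorten the proof. First, in the privacy analysis we hand the first auxiliary sequence to the eavesdropper. The remaining leakage is at most the amount by which one bin index falls short of being uniform, and a quantity of the same kind measures secrecy. Second, the conditional probabilities that govern the bin indices follow from three counting bounds whose sum is tight, so that each of them is tight. The outer bounds in \cite{GSP}, which concern conditionally less-noisy channels, are a separate result that we do not treat.

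The building blocks are known. Quantization followed by binning is due to \cite{WZ}, and the three layers that we use appear in \cite{GKSC}. Strong keys are obtained by hashing \cite{BBCM} a quantized source in, e.g., \cite[Ch.~17]{CK} and \cite{CB}. Lemma~\ref{lem:quant} below is the type covering lemma in the layered form familiar from successive refinement \cite{Rimoldi}. Lemma~\ref{lem:flat} is an information-spectrum statement \cite{Han}, close in spirit to the fact that good source codes induce nearly memoryless backward channels \cite{SC}. Lemma~\ref{lem:bin} combines Slepian-Wolf coding \cite{SW} with Hayashi's use of Jensen's inequality for hashing \cite{Hayashi}. The one-time pad for the CS model is used as in \cite{IW,GKSC,GSP}. We prove all of these steps.

Section~\ref{sec:problem} specifies the two models and Section~\ref{sec:inner} states the inner bounds. Section~\ref{sec:example} separates them from the bounds in \cite{GSP} by an example. The complete proof is in Section~\ref{sec:proof}, followed by a summary in Section~\ref{sec:conclusion}.

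\section{Problem Definitions}\label{sec:problem}
All alphabets are finite, logarithms are to the base $2$, and $[t]^+=\max\{t,0\}$. The hidden identifier $X^n$ is independent and identically distributed (i.i.d.) according to $P_X$, and the encoder sees the output $\Xt^n$ of a memoryless channel $P_{\Xt|X}$. In the GS model, it forms helper data and a key $(W,S)=f_1(\Xt^n)$. In the CS model, it is given a uniform key $S$, independent of the source and the measurements, and forms $W=f_2(\Xt^n,S)$.

In both models, the actions are $A^n=f_{\text{a}}(W)$. Their cost is $\Gamma(A^n)=\frac1n\sum_{i=1}^n\Gamma(A_i)$ for a given function $\Gamma:\mathcal{A}\to[0,\infty)$. A memoryless channel $P_{YZ|X\Xt A}$ then produces $(Y^n,Z^n)$. The decoder outputs $\hat S=g(W,Y^n)$, and the eavesdropper sees $(W,Z^n)$.

\begin{definition}\label{def:ach}
We call $(\Rs,R_\ell,\Rw,C)$ \emph{achievable} if for every $\delta>0$ there is a code of some length $n$ with $\log|\mathcal S|=n\Rs$ and
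\begin{align}
&\Pr[\hat S\ne S]\le\delta &&\text{(reliability)}\label{eq:rel}\\
&I(S;W,Z^n)\le\delta &&\text{(strong secrecy)}\label{eq:sec}\\
&H(S)\ge n(\Rs-\delta) &&\text{(uniformity)}\label{eq:unif}\\
&I(X^n;W,Z^n)\le n(R_\ell+\delta) &&\text{(privacy)}\label{eq:priv}\\
&\log|\mathcal W|\le n(\Rw+\delta) &&\text{(storage)}\label{eq:stor}\\
&\E[\Gamma(A^n)]\le C+\delta &&\text{(action cost).}\label{eq:cost}
\end{align}
We write $\mathcal R_{\text{gs}}$ and $\mathcal R_{\text{cs}}$ for the closures of the sets of achievable tuples in the GS and CS models.\hfill$\lozenge$
\end{definition}

\section{Inner Bounds}\label{sec:inner}
Fix auxiliary random variables $U$ and $V$ with finite alphabets and a joint distribution
\begin{align}
P=P_XP_{\Xt|X}P_{A|\Xt}P_{YZ|X\Xt A}P_{V|\Xt A}P_{U|V}.\label{eq:P}
\end{align}
All single-letter quantities refer to $P$, under which
\begin{align}
U-V-(A,\Xt)-(X,Y,Z)\label{eq:markov}
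\end{align}
is a Markov chain. Put
\begin{align*}
R^*&=I(V;Y|A,U)-I(V;Z|A,U)\\
R_{\ell,1}&=I(V,X;Z|A)+I(X;A,V,Y)-I(V,X;Y|A)\\
R_{\ell,2}&=I(V,X;Z|A,U)+I(X;A,V,Y)\\
&\qquad-I(V,X;Y|A,U)\\
R_{\ell,3}&=I(X;A,U,Z).
\end{align*}

\begin{theorem}[Inner Bounds for GS and CS Models]\label{thm:main}
Suppose $P$ has the form (\ref{eq:P}), $\E[\Gamma(A)]\le C$, and
\begin{align}
&0\le\Rs\le R^*\label{eq:Rs}\\
&R_\ell\ge\max\{R_{\ell,2},R_{\ell,3}\}.\label{eq:Rl}
\end{align}
Then $(\Rs,R_\ell,\Rw,C)$ belongs to $\mathcal R_{\text{gs}}$ if
\begin{align}
\Rw\ge I(\Xt;A)+I(V;\Xt|A,Y)\label{eq:RwGS}
\end{align}
and it belongs to $\mathcal R_{\text{cs}}$ if
\begin{align}
\Rw\ge I(\Xt;A,V)-I(U;Y|A)-I(V;Z|A,U).\label{eq:RwCS}
\end{align}
Deterministic encoders and decoders suffice in both models.
\end{theorem}
\begin{IEEEproof}[Proof Sketch]
The encoder quantizes $\Xt^n$ to $(A^n,U^n,V^n)$ and stores $A^n$, a bin index of $U^n$, and a bin index of $V^n$. The key is a second bin index of $V^n$. The sequences $(A^n,U^n,Z^n)$ leak information about $X^n$ at rate at most $R_{\ell,3}$, and the stored index of $V^n$ adds at most $[R_{\ell,2}-R_{\ell,3}]^+$. Section~\ref{sec:proof} gives the details.
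\end{IEEEproof}

The statement of \cite[Theorem~1]{GSP} has the same conditions, except that (\ref{eq:Rl}) is replaced by the more restrictive $R_\ell\ge\max\{R_{\ell,1},R_{\ell,2},R_{\ell,3}\}$. It therefore follows from Theorem~\ref{thm:main}.

\begin{remark}
Suppose the measurements are separate, i.e., $P_{YZ|X\Xt A}=P_{YZ|XA}$. Then $(U,V)-(A,X)-(Y,Z)$ is a Markov chain, so
\begin{align*}
R_{\ell,2}=I(X;A,V,Y)+I(X;Z|A,U)-I(X;Y|A,U).
\end{align*}
By (\ref{eq:identity}) below, $R_{\ell,2}-R_{\ell,3}=I(V;X,Z|A,U)-I(V;Y|A,U)$, which is then nonnegative by data processing. Thus, the regions of \cite[Theorems~3 and~4]{GKSC} are achievable with strong secrecy.
\end{remark}

\section{Example}\label{sec:example}
The term $R_{\ell,1}$ can matter even after the union over all auxiliary random variables is taken. Let $T_0$, $T_1$, and $J$ be independent uniform bits. Suppose there is a single action, of cost zero, and
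\begin{align*}
\Xt=X=(T_0,T_1),\quad Y=(J,T_J),\quad Z=T_0\oplus T_1.
\end{align*}
The choice $V=X$ and $U=T_0\oplus T_1$ gives $R^*=R_{\ell,2}=R_{\ell,3}=1$. Hence Theorem~\ref{thm:main} covers the tuple $(1,1,1,0)$ in the GS model and $(1,1,2,0)$ in the CS model.

On the other hand, every choice of $(U,V)$ satisfies
\begin{align*}
R_{\ell,1}&\overset{(a)}{=}I(X;Z)+I(V;X|Y)\\
&=1+\tfrac12 I(V;T_1|T_0)+\tfrac12 I(V;T_0|T_1)\\
&\overset{(b)}{\ge}1+\tfrac12 I(V;T_1)+\tfrac12 I(V;T_0)\\
&=1+I(V;Y)\overset{(c)}{\ge}1+R^*
\end{align*}
where $(a)$ and $(c)$ use the Markov chain $U-V-X-(Y,Z)$, and $(b)$ uses the independence of $T_0$ and $T_1$. The inner bounds in \cite{GSP} thus require $R_\ell\ge1+\Rs$ and contain neither tuple.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Apart from basic properties of entropy and the inequalities of Markov and Jensen, we use two standard facts.
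\begin{itemize}
\item \emph{Type counting} \cite[Ch.~2]{CK}: There are polynomially many joint types of length $n$. If $\pi_{KL}$ is one of them and $k^n$ has type $\pi_K$, then the number of $l^n$ for which $(k^n,l^n)$ has type $\pi_{KL}$ is $2^{nH_\pi(L|K)+O(\log n)}$, uniformly in $\pi$.
\item \emph{Hoeffding's inequality} \cite{Hoeffding}: The average of $n$ independent $[0,1]$-valued random variables deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2}$.
\end{itemize}
An event is \emph{rare} if its probability is $o(1/n)$. A tuple of sequences is \emph{typical} if its joint type is within $\ell_1$ distance $n^{-1/4}$ of the corresponding marginal of $P$ and vanishes wherever that marginal does. Subtuples of a typical tuple are typical.

\subsection{Quantization and Binning}
\begin{lemma}\label{lem:quant}
There are maps $\xt^n\mapsto(a^n,u^n,v^n)$ with the following properties, where $(A^n,U^n,V^n)$ is the image of $\Xt^n$ and $A^n$ is used as the action sequence.
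\begin{enumerate}
\item[(i)] For each $K\in\{A,(A,U),(A,U,V)\}$, the sequence $K^n$ takes at most $2^{nI(K;\Xt)+o(n)}$ values.
\item[(ii)] Outside a rare event, $(A^n,U^n,V^n,\Xt^n,X^n,Y^n,Z^n)$ is typical.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Call a type $\tau$ on $\widetilde{\mathcal X}$ \emph{good} if it vanishes wherever $P_{\Xt}$ does and is within $n^{-1/3}$ of $P_{\Xt}$ in every entry. By Hoeffding's inequality, $\Xt^n$ has a good type outside a rare event. Map all other sequences to one fixed triple.

For a good $\tau$, round each number $n\tau(\xt)P(a,u,v|\xt)$ up or down to an integer, preserving the sum over $(a,u,v)$ for each $\xt$. This defines a joint type $\pi$ with marginal $\tau$ that is within $O(n^{-1/3})$ of $P_{\Xt AUV}$ and vanishes wherever $P_{\Xt AUV}$ does.

We assign the layers $L=A,U,V$ in turn. Let $K$ consist of the earlier layers, if any, and suppose every $\xt^n$ of type $\tau$ has been assigned a $k^n$ with joint type $\pi_{\Xt K}$. For each $k^n$ in use, draw a list of $N$ sequences $l^n$ independently and uniformly from those that have joint type $\pi_{KL}$ with $k^n$. A single draw completes a given $(\xt^n,k^n)$ to the type $\pi_{\Xt KL}$ with probability
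\begin{align*}
q&=2^{n(H_\pi(L|\Xt,K)-H_\pi(L|K))+O(\log n)}\\
&=2^{-nI(L;\Xt|K)+o(n)}
\end{align*}
uniformly over the good types. For $N=\lceil n|\widetilde{\mathcal X}|/q\rceil$, the probability that some $\xt^n$ has no completion in its list is at most $|\widetilde{\mathcal X}|^ne^{-qN}<1$. So we can fix lists and assign a completion to every $\xt^n$. Multiplying the list sizes and summing over the good types proves (i).

Given $\Xt^n=\xt^n$ of good type, the triples $(X_i,Y_i,Z_i)$ are independent, with distributions
\begin{align}
P(x|\xt_i)P(y,z|x,\xt_i,a_i)=P(x,y,z|\xt_i,a_i).\label{eq:channel}
\end{align}
The joint type of all seven sequences therefore has conditional mean $\pi P_{XYZ|\Xt A}$, which is within $O(n^{-1/3})$ of $P$ by (\ref{eq:markov}). The joint type vanishes wherever this mean does, and Hoeffding's inequality with $t=n^{-1/3}$ proves (ii).
\end{IEEEproof}

Fix these maps and let $Q$ be the resulting distribution of the seven sequences. For subtuples $G$ and $G'$ of $(A,U,V,\Xt,X,Y,Z)$, define the random variable
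\begin{align*}
h(G|G')=-\tfrac1n\log Q(G^n|G'^{\,n})
\end{align*}
and write $h(G)$ if $G'$ is empty. These variables are nonnegative and obey the chain rule. For a constant $c$, write $\xi\lesssim c$ if the event $\xi>c+\eta$ is rare for every $\eta>0$, and $\xi\simeq c$ if the event $|\xi-c|>\eta$ is rare for every $\eta>0$. Relations $\simeq$ can be added and subtracted.

\begin{lemma}\label{lem:flat}
For every subtuple $D$ of $(X,Y,Z)$, we have
\begin{align}
h(U|A,D)&\simeq I(U;\Xt|A,D)\label{eq:hU}\\
h(V|A,U,D)&\simeq I(V;\Xt|A,U,D).\label{eq:hV}
\end{align}
Moreover, we have
\begin{align}
h(X|A,U,Z)\simeq H(X|A,U,Z).\label{eq:hX}
\end{align}
\end{lemma}
\begin{IEEEproof}
Suppose that, outside a rare event, $G^n$ lies in a set that is determined by $G'^{\,n}$ and has at most $2^{nc+o(n)}$ elements. Then $h(G|G')\lesssim c$, because the elements with conditional probability below $2^{-n(c+\eta)}$ have total conditional probability at most $2^{-n\eta+o(n)}$.

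Let $K\in\{A,(A,U),(A,U,V)\}$. Apply this observation to the range of $K^n$, and then to the sets of sequences that are jointly typical with the conditioning sequences. Lemma~\ref{lem:quant} and type counting give
\begin{align}
h(K)&\lesssim I(K;\Xt)\label{eq:c1}\\
h(D|K)&\lesssim H(D|K)\label{eq:c2}\\
h(\Xt|K,D)&\lesssim H(\Xt|K,D).\label{eq:c3}
\end{align}
By (\ref{eq:markov}), the right sides add up to $H(\Xt)+H(D|\Xt,A)$. The left sides add up to $h(\Xt,D)$, since $\Xt^n$ determines $K^n$. Outside a rare event, (\ref{eq:channel}) and typicality give
\begin{align*}
h(\Xt,D)&=-\frac1n\sum_{i=1}^n\log\big(P(\Xt_i)P(D_i|\Xt_i,A_i)\big)\\
&=H(\Xt)+H(D|\Xt,A)+o(1).
\end{align*}
The two sums agree. Subtracting any two of (\ref{eq:c1})--(\ref{eq:c3}) from this total gives the matching lower bound for the third, so all three hold with $\simeq$.

For $(K,L)=(A,U)$ or $(K,L)=((A,U),V)$, we obtain
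\begin{align*}
&h(L|K,D)\\
&\;=h(K,L)-h(K)+h(D|K,L)-h(D|K)\\
&\;\simeq I(L;\Xt|K)-I(L;D|K)\overset{(a)}{=}I(L;\Xt|K,D)
\end{align*}
where $(a)$ uses (\ref{eq:markov}). This proves (\ref{eq:hU}) and (\ref{eq:hV}). Finally, (\ref{eq:hX}) follows from $h(X|A,U,Z)=h(X,Z|A,U)-h(Z|A,U)$.
\end{IEEEproof}

Now let $L$ be $U$ or $V$. Assign to each $l^n$ a bin that is uniform on $\{1,\ldots,M\}$, independently of the other bins and of the seven sequences, and let $B$ be the bin of $L^n$. For a fixed assignment, let $P_{\text e}$ be the error probability of estimating $L^n$ by a sequence in bin $B$ that maximizes $Q(l^n|G^n)$, and define the \emph{deficit}
\begin{align*}
\Delta(B|G)=\log M-H(B|G^n)\ge0.
\end{align*}

\begin{lemma}\label{lem:bin}
Suppose $h(L|G)\simeq c$ and $\frac1n\log M\to R<\infty$. On average over the bin assignment, we have
\begin{enumerate}
\item[(i)] $\E[P_{\text e}]\to0$ if $R>c$;
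\item[(ii)] $\E[\Delta(B|G)]\to0$ if $R<c$;
\item[(iii)] $\E[\Delta(B|G)]\le n[R-c]^++o(n)$ for every $R$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $p=Q(L^n|G^n)$, and let $r$ be the sum of $Q(l^n|G^n)$ over the other sequences in bin $B$. Each other sequence falls in this bin with probability $1/M$, so $\E[r|L^n,G^n]\le1/M$. An error requires $r\ge p$, and the conditional probability of bin $B$ given $G^n$ is $p+r$. Applying the inequalities of Markov and Jensen given $(L^n,G^n)$, we get
\begin{align*}
\E[P_{\text e}]&\le\E[\min\{1,1/(Mp)\}]\\
\E[\Delta(B|G)]&=\E[\log(M(p+r))]\le\E[\log(1+Mp)].
\end{align*}
For every $\eta>0$, we have $2^{-n(c+\eta)}\le p\le2^{-n(c-\eta)}$ outside a rare event. Since always $p\le1$, it follows that
\begin{align*}
\E[P_{\text e}]&\le2^{n(c+\eta)}/M+o(1/n)\\
\E[\Delta(B|G)]&\le\log\big(1+M2^{-n(c-\eta)}\big)+o(1/n)\log(1+M).
\end{align*}
The last term tends to zero. All three claims follow because $\eta$ is arbitrary.
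\end{IEEEproof}

\subsection{Proof for the GS Model}
Denote the right side of (\ref{eq:hV}) by $c_D$. By (\ref{eq:markov}), we have $c_D=I(V;\Xt|A,U)-I(V;D|A,U)$. Hence $R^*=c_Z-c_Y$ and
\begin{align}
R_{\ell,2}&\overset{(a)}{=}I(X;A,U,V)+I(X;Z|A,U,V)-R^*\nonumber\\
&=R_{\ell,3}+I(X;V|A,U,Z)-R^*\nonumber\\
&\overset{(b)}{=}R_{\ell,3}+c_Y-c_{XZ}\label{eq:identity}
\end{align}
where $(a)$ uses the chain rule and $I(X;A,V,Y)=I(X;A,U,V,Y)$, and $(b)$ uses $I(X;V|A,U,Z)=c_Z-c_{XZ}$.

The regions are closed, so we may assume that $\Rs$ is rational and that either $\Rs=0$ or $\Rs<R^*$. Fix $\epsilon>0$, with $\epsilon<R^*-\Rs$ if $\Rs>0$. Let $n$ grow through values for which $n\Rs$ is an integer, and set $\Ms=2^{n\Rs}$ and
\begin{align*}
M_{\text u}=\big\lceil2^{n(I(U;\Xt|A,Y)+\epsilon)}\big\rceil,\qquad \Mv=\big\lceil2^{n(c_Y+\epsilon)}\big\rceil.
\end{align*}

\emph{Code}: Bin the sequences $u^n$ at random into $M_{\text u}$ bins. Bin the sequences $v^n$ twice, independently, into $\Mv$ and $\Ms$ bins. The encoder computes $(A^n,U^n,V^n)$ by Lemma~\ref{lem:quant}, finds the three bin indices $\Wu$, $\Wv$, and $S$, and stores
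\begin{align*}
W=(A^n,\Wu,\Wv).
\end{align*}
The action encoder reads $A^n$ from $W$. Thus, the seven sequences have distribution $Q$ for every bin assignment. In the next three steps, information quantities and error probabilities are computed for a fixed assignment and then averaged.

\emph{Reliability}: Using the rule of Lemma~\ref{lem:bin}, the decoder finds an estimate $\hat U^n$ from $(\Wu,A^n,Y^n)$ and then an estimate $\hat V^n$ from $(\Wv,A^n,\hat U^n,Y^n)$. It outputs the key index of $\hat V^n$. An error occurs only if the first step fails, or if the second step fails when given the true $U^n$. By (\ref{eq:hU}), (\ref{eq:hV}), and Lemma~\ref{lem:bin}(i), the average of $\Pr[\hat S\ne S]$ tends to zero.

\emph{Strong Secrecy and Uniformity}: Both are controlled by
\begin{align}
\sigma&=\log\Ms-H(S|W,Z^n)\nonumber\\
&=I(S;W,Z^n)+\big(\log\Ms-H(S)\big).\label{eq:sigma}
\end{align}
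If $\Rs=0$, then $\sigma=0$. Otherwise, we use
\begin{align*}
\sigma&\overset{(a)}{\le}\log\Ms-H(S|\Wv,A^n,U^n,Z^n)\\
&\overset{(b)}{\le}\Delta(S,\Wv|A,U,Z)
\end{align*}
where $(a)$ holds because $U^n$ determines $\Wu$, and $(b)$ holds because $\Wv$ takes at most $\Mv$ values. The pair $(S,\Wv)$ is a random bin index of $V^n$ with rate $\Rs+c_Y+\epsilon<c_Z$. By (\ref{eq:hV}) and Lemma~\ref{lem:bin}(ii), $\E[\sigma]\to0$.

\emph{Privacy-leakage Rate}: Write $\Delta_{\text v}=\Delta(\Wv|A,U,X,Z)$. Then
\begin{align}
&I(X^n;W,Z^n)\nonumber\\
&\;\overset{(a)}{\le}I(X^n;A^n,U^n,Z^n)+I(X^n;\Wv|A^n,U^n,Z^n)\nonumber\\
&\;\overset{(b)}{\le}nR_{\ell,3}+o(n)+\Delta_{\text v}\label{eq:leak}
\end{align}
where $(a)$ again holds because $U^n$ determines $\Wu$. For the first term in $(b)$, we use $H(X^n)=nH(X)$ and
\begin{align*}
\tfrac1nH(X^n|A^n,U^n,Z^n)&=\E[h(X|A,U,Z)]\\
&\ge H(X|A,U,Z)-o(1)
\end{align*}
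which follows from (\ref{eq:hX}) and $h\ge0$ and does not involve the bins. For the second term, we use $H(\Wv|A^n,U^n,Z^n)\le\log\Mv$.

Let $d=[c_Y-c_{XZ}]^+$. By (\ref{eq:hV}) and Lemma~\ref{lem:bin}(iii),
\begin{align}
\E[\Delta_{\text v}]\le n(d+\epsilon)+o(n)\label{eq:deficit}
\end{align}
and (\ref{eq:identity}) shows that $R_{\ell,3}+d=\max\{R_{\ell,2},R_{\ell,3}\}\le R_\ell$.

\emph{Storage Rate and Action Cost}: Lemma~\ref{lem:quant}(i) and (\ref{eq:markov}) give
\begin{align*}
\tfrac1n\log|\mathcal W|&\le I(\Xt;A)+I(U;\Xt|A,Y)+c_Y+2\epsilon+o(1)\\
&=I(\Xt;A)+I(V;\Xt|A,Y)+2\epsilon+o(1).
\end{align*}
Since $\Gamma$ is bounded and $A^n$ is typical outside a rare event, $\E[\Gamma(A^n)]\le C+o(1)$.

\emph{Choice of the Bins}: By Markov's inequality and (\ref{eq:deficit}), the fraction of assignments with $\Delta_{\text v}>n(d+2\epsilon)$ is at most $(d+\epsilon)/(d+2\epsilon)+o(1)$, which is bounded away from one for large $n$. The fraction with $\Pr[\hat S\ne S]+\sigma>\epsilon$ tends to zero. For large $n$, some assignment therefore avoids both events. It defines a deterministic code that satisfies (\ref{eq:rel})--(\ref{eq:cost}) with $\delta=3\epsilon$ whenever (\ref{eq:RwGS}) holds. Since $\epsilon$ can be arbitrarily small, the claim for the GS model follows.\hfill$\blacksquare$

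\begin{remark}
The nine cases in \cite{GSP} record whether $U^n$ can be decoded from its bin indices and $(A^n,Z^n)$, with or without $X^n$, and whether $V^n$ can be decoded from its public bin indices and $(A^n,X^n,Z^n)$, with or without $U^n$. Step $(a)$ in (\ref{eq:leak}) leaves only the question about $V^n$ given $U^n$, and Lemma~\ref{lem:bin}(iii) applies whatever its answer is.
\end{remark}

\subsection{Proof for the CS Model}
Let $(W',S')$ be the helper data and key of the code above. Given the chosen key $S$, store $W=(W',S+S')$, with addition modulo $\Ms$. The actions are still read from $W'$. The decoder subtracts its estimate of $S'$ from $S+S'$, so the error probability and the cost are unchanged. Uniformity holds by assumption.

Each of $S$ and $S+S'$ is uniform and independent of $(X^n,Z^n,W',S')$. Hence $I(X^n;W,Z^n)=I(X^n;W',Z^n)$ and
\begin{align*}
I(S;W,Z^n)&=I(S;S+S'|W',Z^n)\\
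&=\log\Ms-H(S'|W',Z^n)\le\epsilon
\end{align*}
because the last difference is the quantity $\sigma$ in (\ref{eq:sigma}) for the GS code. The storage rate grows by $\Rs\le R^*$. By (\ref{eq:markov}),
\begin{align*}
I(V;\Xt|A,Y)=I(V;\Xt|A)-I(U;Y|A)-I(V;Y|A,U)
\end{align*}
so adding $R^*$ to the right side of (\ref{eq:RwGS}) gives the right side of (\ref{eq:RwCS}). This completes the proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}
We proved the inner bounds of \cite{GSP} for the GS and CS models, with finite alphabets and strong secrecy, by using one fixed quantizer and one binning lemma. Secrecy and privacy were both bounded by the deficit of a bin index given $(A^n,U^n)$ and side information, namely $Z^n$ for secrecy and $(X^n,Z^n)$ for privacy. This removed the nine cases and the term $R_{\ell,1}$, while the fixed quantizer removed the additional public indices and the local randomness.

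\end{document}
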